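\documentclass[longbibliography]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Non-analyticity of the energy in a triangular-lattice Ising spin glass with generic correlated disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average energy of an Ising spin glass with weak gauge-invariant correlations in disorder is analytic in the Nishimori subspace. We prove that this behavior is exceptional for the undiluted $\pm J$ model on the triangular lattice with bias $K_1$ and weak one-plaquette and four-plaquette correlations $K_2$ and $K_4$. For each $K_2$ and almost every $(K_1,K_4)$, the energy is analytic above the critical temperature of the pure ferromagnet, and it is infinitely differentiable but nowhere analytic on an interval just below that temperature. Averaged spin correlations decay exponentially there, so the interval belongs to a Griffiths phase. On the same interval the energy is nowhere analytic along almost every line on which the bias differs from the inverse temperature by a constant. The exceptional set of measure zero is not identified and may contain the uncorrelated model.
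\end{abstract}

\maketitle

\section{Introduction}

Rare regions are believed to make a random magnet singular well outside its ordered phase. Griffiths \cite{Griffiths} proved that a strongly diluted ferromagnet is non-analytic in the magnetic field below the critical temperature of the pure system, and S\"ut\H{o} \cite{Suto} extended the range of concentrations. The proofs rest on the Lee-Yang theorem, which confines the zeros of all samples to one line and so prevents their contributions from cancelling. There is no such theorem for the temperature variable, and none for frustrated interactions.

A Griffiths phase in spin glasses was predicted from dynamical considerations \cite{RSP}, and it is supported by numerical studies of partition function zeros \cite{MNH}. Singularities in temperature have been found in layered models, whose disorder is constant along infinite rows \cite{McCoyWu,ShankarMurthy}. For short-range disorder, multiscale methods prove uniqueness and infinite differentiability in the presence of rare regions \cite{FI,DKP}, but do not decide analyticity. We know of no published proof of a Griffiths singularity in a finite-dimensional spin glass with short-range disorder.

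Cancellation is a real possibility. On the Nishimori line of the $\pm J$ model, the poles of the energies of individual samples disappear from the average at every temperature \cite{Nishimori1981}. Nishimori \cite{Nishimori2022} showed that the average remains analytic when weak gauge-invariant correlations are added to the disorder. He attributed this to an exact balance between the probability weight and the partition function. Other correlations can transfer the singularity of the pure Ising model to the Nishimori line \cite{Nishimori2026}. These works leave open what happens when the disorder remains weakly correlated and the balance is slightly disturbed.

We answer this question on the triangular lattice, for almost all values of the bias and of a weak four-plaquette correlation. The energy is then non-analytic at every temperature of an interval whose upper end is exactly the critical temperature of the pure ferromagnet. The model has no dilution, no weak bonds and no field.

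Correlations in disorder are the tool of the proof. The four-plaquette term counts the corners of unfrustrated regions. Patterns with a bounded number of corners are only polynomially many in their size, and yet some of them have zeros at a power-law distance from the real temperature axis. We show that so few poles, so close to the axis, cannot cancel on a set of parameters of positive measure.

Section \ref{sec:main} introduces the model, states the results, and derives the main theorem from five lemmas. Section \ref{sec:conclusion} concludes the paper. The lemmas are proved in the Appendixes.

\section{Triangular-lattice spin glass with correlated disorder}
\label{sec:main}

\subsection{Model and distribution of disorder}

Let $e_1=(1,0)$ and $e_2=(1/2,\sqrt3/2)$ generate the triangular lattice, which we place on an $N\times N$ torus. Each bond $e=\langle ij\rangle$ carries a quenched variable $\tau_e=\pm1$. With $S_e=S_iS_j$, the partition function at inverse temperature $K$ is
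\begin{align}
 Z(K)=\sum_{\{S_i=\pm1\}}\exp\Big(K\sum_e\tau_eS_e\Big).
\end{align}
The pure ferromagnet is critical at $K_c=\frac14\ln3$ \cite{Wannier}.

For an elementary triangle $T$ of either orientation, let $\tau_T$ be the product of its three bond variables. The triangle is frustrated if $\tau_T=-1$. We draw the disorder from
\begin{align}
 P(\tau)\propto\exp\Big(K_1\sum_e\tau_e+K_2\sum_T\tau_T+K_4\sum_TQ_T\Big),
 \qquad Q_T=\tau_T\,\tau_{T+e_1}\,\tau_{T+e_2}\,\tau_{T+e_1+e_2}.
 \label{eq:P}
\end{align}
The last two terms are local and gauge invariant, so the distribution belongs to the class introduced in Ref.~\cite{Nishimori2022}. The usual $\pm J$ model has $K_2=K_4=0$, and the Nishimori subspace is $K=K_1$. We write $\langle\cdots\rangle$ for thermal averages and $[\cdots]$ for disorder averages. The average energy per site is
\begin{align}
 E_N=-N^{-2}\,[\partial_K\ln Z],\qquad E(K,K_1,K_2,K_4)=\lim_{N\to\infty}E_N .
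\end{align}

\subsection{Average energy in the Griffiths phase}

\subsubsection{Analyticity and non-analyticity}

We first record the regular properties of the model.

\begin{theorem}
\label{thm:regular}
There is $\kappa>0$, and for each $B\ge1$ there is $K_G\in(K_c,1)$, such that the following hold for $K_1\le B+1$ and $|K_2|,|K_4|\le\kappa$.
\begin{enumerate}
\item[(i)] For $0<K\le K_G$ the limit $E$ exists, $|E_N-E|\le Ce^{-cN}$, and $[\langle S_iS_j\rangle^2]\le Ce^{-c|i-j|}$. In the interior of this region $E$ is infinitely differentiable.
\item[(ii)] $E$ is analytic in $K$ for $0<K<K_c$.
\item[(iii)] $E(K,K,K_2,K_4)$ is analytic for all $K>0$.
\end{enumerate}
\end{theorem}

Part (iii) is the theorem of Ref.~\cite{Nishimori2022} for the present distribution. The proof of Theorem \ref{thm:regular} is in Appendix \ref{app:regular}. Our main result is the following.

\begin{theorem}
\label{thm:main}
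With $\kappa$ and $K_G$ chosen as in the proof of Theorem \ref{thm:regular}, fix $|K_2|\le\kappa$ and $\lambda\in\{0,1\}$. For Lebesgue almost every $(\Delta,K_4)\in(-\infty,B]\times[-\kappa,\kappa]$, the function
\begin{align}
 K\longmapsto E(K,\,\Delta+\lambda K,\,K_2,\,K_4)
 \label{eq:line}
\end{align}
is analytic at no point of $[K_c,K_G)$.
\end{theorem}

The choice $\lambda=0$ describes cooling at a fixed distribution of disorder. The free energy and the specific heat are then nowhere analytic on $[K_c,K_G)$ as well, since they are obtained from $E$ by integration and differentiation. By Theorem \ref{thm:regular}, the singularities begin exactly at $K_c$ and lie in the paramagnetic phase.

The choice $\lambda=1$ describes lines parallel to the Nishimori subspace. The energy is analytic for $\Delta=0$, so in this case the words ``almost every'' cannot be removed.

One consequence has no exceptional set. As a function of $(K,K_1,K_4)$, the energy is analytic at no point with $K_c\le K<K_G$, $K_1<B$ and $|K_4|<\kappa$, including the points with $K=K_1$. Indeed, analyticity at such a point would contradict Theorem \ref{thm:main} on an open set of parameters.

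From now on $B$ is fixed and $N$ is large. Positive constants $C,c$ may change from line to line. They do not depend on lengths or on bond configurations. Complex-analytic tools, in particular the two-constants theorem, are used as in Ref.~\cite{Ransford}.

\subsubsection{Expansion around the antiferromagnet}

Let $X$ be the set of bonds with $\tau_e=+1$, and let $Z_X$ be the corresponding partition function. The empty set is the antiferromagnet, in which all triangles are frustrated. Let $U(X)$ be the set of unfrustrated triangles. We call $T$ a \emph{corner} if $Q_T=-1$, and denote the number of corners by $k(X)$. With
\begin{align}
 p=e^{2K_1},\qquad w=e^{2K_2},\qquad z=e^{-2K_4},
\end{align}
the probability of $X$ is proportional to $p^{|X|}w^{|U(X)|}z^{k(X)}$. Put $\zeta_X=Z_X/Z_\emptyset$, so that $|\ln\zeta_X|\le2K|X|$ for real $K>0$.

The coefficient of $p^nz^k$ in $[\partial_K\ln\zeta_X]$ has the form
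\begin{align}
 G_{n,k}(K)=\sum_{|X|\le n,\ k(X)\le k}m_X\,\partial_K\ln\zeta_X(K).
 \label{eq:G}
\end{align}
The numbers $m_X$ do not depend on $K$. Expansion of the normalization of $P$, which equals $1+O(p)$, gives
\begin{align}
 \sum_X|m_X|\le N^{Cn},\qquad
 m_X=w^{|U(X)|}\ge e^{-Cn}\quad\text{if }|X|=n\text{ and }k(X)=k.
 \label{eq:m}
\end{align}

We need the following geometric fact: \emph{if $|X|<N/4$, the set of corners determines $\zeta_X$}. For each orientation of triangles, the indicator of the corners is the mixed second difference, modulo 2, of the indicator of $U(X)$. A function of two coordinates with vanishing mixed difference has the form $f(i)+g(j)$. If it is not zero, it equals 1 at $N$ or more points. Since $|U(X)|\le2|X|$, the corners determine $U(X)$, and a nonempty $U(X)$ has a corner. Two such sets $X$ with the same $U(X)$ differ by dual cycles that are too short to wind around the torus. They are therefore gauge equivalent.

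\subsubsection{Bounds for complex parameters}

The first lemma controls the disorder. Write $p=s^2$, and let $\mathcal D=[0,e^{B+2}]\times[-\kappa,\kappa]$ be a real rectangle in the variables $(s,K_4)$. The coupling $K_2$ is always real, with $|K_2|\le\kappa$.

\begin{lemma}
\label{lem:disorder}
There are $\kappa,y_0\in(0,1/2)$, with $\kappa$ independent of $B$, such that $P$ is holomorphic in $(s,K_4)$ within distance $y_0$ of $\mathcal D$. Within distance $y\le y_0$, for every set $A$ of bonds and every configuration $\alpha$ on $A$,
\begin{align}
 |P_{s,K_4}(\tau_A=\alpha)|\le e^{C|A|y^2}\,P_{|s|,\,\mathrm{Re}\,K_4}(\tau_A=\alpha).
 \label{eq:gauss}
\end{align}
On $\mathcal D$, the laws of the bonds in a ball of radius $N/5$ on the tori of sides $N$ and $N+1$ differ by at most $Ce^{-cN}$ in total variation.
\end{lemma}

The second lemma says that frustration keeps the system paramagnetic slightly beyond $K_c$. Consider the spin system in the ball of radius $r\le N/4$ about a bond $e$. Let $d_{e,r}(\tau)$ be the largest total variation distance between the laws of the two spins of $e$ under two boundary conditions.

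\begin{lemma}
\label{lem:mixing}
There is $K_G\in(K_c,1)$ such that the following hold for $0<K\le K_G$.
\begin{enumerate}
\item[(a)] We have $d_{e,r}\le\eta_{e,r}$, where $\eta_{e,r}(\tau)$ is increasing in $\tau$ and depends only on bonds in the ball. For $-\infty\le K_1\le B+3$ and $|K_2|,|K_4|\le1$, its conditional average given all other bonds is at most $Ce^{-cr}$.
\item[(b)] If the ball contains at most $j$ unfrustrated triangles, then $d_{e,r}\le C^{1+j}e^{-cr}$.
\end{enumerate}
\end{lemma}

Together these give a bound in a complex neighborhood that shrinks very slowly with the volume.

\begin{lemma}
\label{lem:strip}
For real $K\in[K_c,K_G]$, we have $|E_N|\le N^C$ when $(s,K_4)$ is within distance $c/\sqrt{\ln N}$ of $\mathcal D$.
\end{lemma}

The last two lemmas concern complex temperatures.

\begin{lemma}
\label{lem:KW}
(a) Each $K_0\in(0,K_c)$ has a complex neighborhood in which $Z_X\ne0$ for all $X$ and all large $N$. (b) The interval $[K_c,K_G]$ has a complex neighborhood in which $Z_\emptyset\ne0$ and $|\zeta_X|\le e^{C|X|}$ for all $X$ and all large $N$.
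\end{lemma}

\begin{lemma}
\label{lem:zero}
Every open interval in $(K_c,K_G)$ contains a point $K_0$ with the following property. For all large integers $L$ and $N=L^{400}$, there is a set $X$ with $|X|\le5L^2$ and $k(X)\le24$ such that $\zeta_X$ has a zero in $|K-K_0|<L^{-1/2}$.
\end{lemma}

The zero comes from an unfrustrated rhombus containing four frustrated triangles. These are joined in pairs by domain walls, and the preferred pairing changes at $K_0$.

\subsubsection{Absence of cancellation}

The passage from a set of positive measure to the point $p=0$ is modelled on the Bernstein-Hartogs argument, which also underlies theorems on generic divergence of series \cite{PerezMarco}. The removal of poles by an auxiliary polynomial is borrowed from Tur\'an's method \cite{Turan}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a closed interval $I$, let $\Pi_N$ be the truncation of the Chebyshev series on $I$ at degree $N$. Its operator norm for the supremum norm is at most $2N+2$. If the function (\ref{eq:line}) is analytic somewhere in $[K_c,K_G)$, there are an interval $I\subset(K_c,K_G)$ with rational ends and an integer $j$ such that
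\begin{align}
 \sup_I|E-\Pi_NE|\le je^{-N/j}\quad\text{for all }N.
 \label{eq:hyp}
\end{align}
For given $I$ and $j$, the parameters satisfying Eq.~(\ref{eq:hyp}) form a closed set $\mathcal E$. It suffices to show that $\mathcal E$ has measure zero. Suppose that it does not.

\emph{Step 1: propagation to the antiferromagnet.} Use the variables $\theta=(e^\Delta,K_4)$, so that $p=\theta_1^2e^{2\lambda K}$. For $K\in I$ put $R(\theta)=E_N-\Pi_NE_N$, taken along the line (\ref{eq:line}). By Lemma \ref{lem:strip}, $R$ is holomorphic and bounded by $N^C$ on polydiscs of radius $8h$ centered in $[0,e^B]\times[-\kappa,\kappa]$, where $h=c/\sqrt{\ln N}$. By Theorem \ref{thm:regular}(i), $|R|\le Ce^{-cN}$ on $\mathcal E$.

Some real square of side $h$ is filled by $\mathcal E$ to a proportion bounded below independently of $N$. The two-constants theorem, applied in one variable and then in the other, gives $|R|\le N^Ce^{-cN}$ on the concentric polydisc of radius $4h$. Any other center is reached in $O(1/h)$ steps of length $h$. At each step the three-circles theorem multiplies the exponent $cN$ by a fixed positive factor. On all these polydiscs we therefore have
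\begin{align}
 |R|\le N^C\exp\big(-cNe^{-C\sqrt{\ln N}}\big)\le\exp(-N^{0.999}).
\end{align}

Cauchy's inequality now bounds the coefficient of $\theta_1^{2n}$ at $\theta_1=0$. This coefficient is a polynomial in $z$ of degree at most $8n$, because $k(X)\le8|X|$. Its own coefficients are at most $C^n$ times its supremum on our fixed interval of $z$. Hence, for $n\ge1$,
\begin{align}
 |G_{n,k}-\Psi_{n,k}|\le N^{Cn}\exp(-N^{0.999})\ \text{ on }I,
 \qquad \Psi_{n,k}=e^{-2\lambda nK}\,\Pi_N\big(e^{2\lambda nK}G_{n,k}\big).
 \label{eq:approx}
\end{align}
The function $\Psi_{n,k}$ is entire. Choose $K_0$ in the interior of $I$ by Lemma \ref{lem:zero}. Equation (\ref{eq:m}) and Bernstein's bound on the growth of polynomials give, near $K_0$,
\begin{align}
 |\Psi_{n,k}(K)|\le N^{Cn}e^{CN|K-K_0|}.
 \label{eq:Psi}
\end{align}

\emph{Step 2: counting the poles.} Take $L$ large and put
\begin{align}
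 N=L^{400},\qquad n_0=5L^2,\qquad \delta_k=100^{24-k}L^{-1/2}.
\end{align}
Let $D(\rho)$ be the open disc of radius $\rho$ about $K_0$. Let $\mathcal F_k$ consist of the sets $X$ with $|X|\le n_0$ and $k(X)\le k$. Choose the smallest $k$ for which some $\zeta_X$ with $X\in\mathcal F_k$ vanishes in $D(\delta_k)$, and write $\delta=\delta_k$. Lemma \ref{lem:zero} gives $k\le24$, and $k\ge1$ because $\zeta_X=1$ on $\mathcal F_0$.

For $X\in\mathcal F_{k-1}$ there is no zero in $D(100\delta)$. Lemma \ref{lem:KW}(b) and Harnack's inequality for $Cn_0-\ln|\zeta_X|$ then give
\begin{align}
 |\zeta_X|\ge e^{-Cn_0}\quad\text{on }D(50\delta)\qquad(X\in\mathcal F_{k-1}).
 \label{eq:harnack}
\end{align}

Suppose that $X\in\mathcal F_k$ and that $U(X)$ has diameter larger than $4n_0^3$. Group together bonds of $X$ that are linked by gaps of length at most $n_0^2$. Each group has diameter at most $2n_0^3$. Thus $X=X'\cup X''$, where the two parts are more than $n_0^2$ apart and $U(X')$ and $U(X'')$ are nonempty. Corner numbers add, so both parts belong to $\mathcal F_{k-1}$. Switch the bonds of $X'$ one at a time, with and without $X''$ present. Each ratio of successive partition functions is an expectation of $e^{2KS_e}$, so Lemma \ref{lem:mixing}(b) gives
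\begin{align}
 |\zeta_X-\zeta_{X'}\zeta_{X''}|\le e^{-cn_0^2}\quad\text{on }I.
\end{align}
By Lemma \ref{lem:KW}(b) and the two-constants theorem, this holds with a smaller $c$ in a fixed disc about $K_0$. In view of Eq.~(\ref{eq:harnack}), such a $\zeta_X$ has no zero in $D(50\delta)$.

For every other $X\in\mathcal F_k$, a translation places the corners in a fixed window of $O(n_0^6)$ triangles. These sets give at most $Cn_0^{144}$ different functions $\zeta_X$. By Jensen's formula, each has at most $Cn_0$ zeros in a fixed disc about $K_0$. Consequently the distinct zeros $a_1,\dots,a_M$ in $D(50\delta)$ of all $\zeta_X$ with $X\in\mathcal F_k$ number $M\le L^{291}$. Put
\begin{align}
 q(K)=\prod_{j=1}^M(K-a_j).
\end{align}
The bounds $|\zeta_X|\le e^{Cn_0}$ and $\zeta_X(K_0)\ge e^{-Cn_0}$ also give, by the Borel-Carath\'eodory inequality, $\partial_K\ln\zeta_X=\sum_a(K-a)^{-1}+O(n_0)$ near $K_0$. Here $a$ runs with multiplicity over the zeros in the fixed disc. Therefore $q\,\partial_K\ln\zeta_X$ is holomorphic and bounded by $Cn_0/\delta$ on $D(25\delta)$ for all $X\in\mathcal F_k$.

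\emph{Step 3: a residue that cannot vanish.} Choose a circle $\Gamma$ about $K_0$, of radius between $\delta$ and $2\delta$, at distance at least $\delta/(4M)$ from all $a_j$. Then $|q|\ge\exp(-L^{292})$ on $\Gamma$. Let $n\le n_0$ be the smallest size of a set $X\in\mathcal F_k$ for which $\zeta_X$ vanishes inside $\Gamma$. By the minimality of $k$ and $n$, only terms with $|X|=n$ and $k(X)=k$ in Eq.~(\ref{eq:G}) have poles inside $\Gamma$. Their coefficients are positive, and Eq.~(\ref{eq:m}) gives
\begin{align}
 \frac1{2\pi i}\oint_\Gamma(G_{n,k}-\Psi_{n,k})\,dK\ge e^{-CL^2}.
 \label{eq:residue}
\end{align}

On the other hand, $q\,(G_{n,k}-\Psi_{n,k})$ is holomorphic on $D(25\delta)$. It is bounded there by $\exp(CL^{399.5})$, by Eqs.~(\ref{eq:m}) and (\ref{eq:Psi}). On the real diameter it is bounded by $\exp(-L^{399.6}/2)$, by Eq.~(\ref{eq:approx}). The two-constants theorem bounds it on $\Gamma$ by $\exp(-cL^{399.6})$. Division by $q$ contradicts Eq.~(\ref{eq:residue}) for large $L$.
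\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have proved that the undiluted $\pm J$ model on the triangular lattice has Griffiths singularities at every temperature of an interval, for almost every bias and weak four-plaquette correlation. The singularities start at the critical point of the pure ferromagnet. They occur on lines arbitrarily close to the Nishimori subspace, although the energy is analytic within that subspace.

The proof has definite limits. It does not decide any prescribed value of $K_4$, in particular $K_4=0$, and we have not estimated $K_G$. It needs a path of paramagnetic distributions ending at a non-random frustrated system, which the antiferromagnet supplies on the triangular lattice but not on the square lattice. It also needs $K_1$ as a free parameter. Whether the free energy and the specific heat have Griffiths singularities inside the Nishimori subspace of this model therefore remains open.

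\appendix

\section{Proof of Lemma \ref{lem:disorder}}
\label{app:disorder}

Let $\nu_p$ be the product measure in which a bond is positive with weight $p/(1+p)$. Let $\Xi_\alpha$ be the $\nu_p$-average of $\exp(K_2\sum\tau_T+K_4\sum Q_T)$ with $\tau_A$ fixed to $\alpha$, and let $\Xi$ be the unconstrained average. If $\alpha$ has $n(\alpha)$ positive bonds, then
\begin{align}
 P(\tau_A=\alpha)=p^{n(\alpha)}e^{H},\qquad H=-|A|\ln(1+p)+\ln\Xi_\alpha-\ln\Xi .
\end{align}

In a complex neighborhood of the half-line $p\ge0$, the total variation of $\nu_p$ is at most 2 per bond. Let $|K_4|\le2\kappa$. As in Ref.~\cite{Nishimori2022}, write each factor $e^{K_2\tau_T}$ or $e^{K_4Q_T}$ as $1+\rho$, expand the product, and group factors that share bonds into polymers. Each factor involves at most 12 bonds. A polymer of $j$ factors thus has weight at most $(C_0\kappa)^j$, with an absolute constant $C_0$.

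For small $\kappa$, the Koteck\'y-Preiss theorem \cite{KP} expresses both logarithms as holomorphic sums over clusters. The clusters of size at least $j$ that touch a given bond contribute at most $Ce^{-j}$ in absolute value. Clusters that do not touch $A$ cancel in $H$. Thus $H$ is holomorphic in $(p,K_4)$, is real at real points, and obeys $|H|\le C|A|$.

By Cauchy's inequalities, the first two derivatives of $H$ are $O(|A|)$ in a smaller neighborhood. An imaginary displacement changes $\mathrm{Re}\,H$ only at second order. Since $|\mathrm{Im}\,p|\le Cy$ and $|p|-\mathrm{Re}\,p=2(\mathrm{Im}\,s)^2$, we obtain
\begin{align}
 \mathrm{Re}\,H(p,K_4)\le H(|p|,\mathrm{Re}\,K_4)+C|A|y^2,
\end{align}
which is Eq.~(\ref{eq:gauss}). If $A$ is a ball of radius $N/5$, the two tori give the same clusters up to size $cN$. Their values of $H$ differ by at most $CN^2e^{-cN}$, which proves the last assertion. \hfill$\square$

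\section{Proof of Lemma \ref{lem:mixing}}
\label{app:mixing}

We strengthen the random-cluster comparison of a spin glass with a ferromagnet \cite{Newman1994} to a strict one. The method follows the strict inequalities of Ref.~\cite{BGK} and the concavity argument of Ref.~\cite{ACCN}. General properties of random-cluster measures can be found in Ref.~\cite{Grimmett}. We assume $K_c/2\le K\le1$. For smaller $K$ the same exploration works without any weakening of bonds.

Identify the boundary sites of the ball. For bond weights $v_f$, the wired random-cluster measure is proportional to $2^{\#\text{clusters}}\prod_fv_f^{\omega_f}$, with $\omega_f\in\{0,1\}$. Let $\phi$ be this measure for $v_f=e^{2K}-1$. To \emph{weaken} $f$ by $\epsilon\le1$ means to multiply $v_f$ by $e^{-\epsilon}$.

For a spin boundary condition $a$, let $D^a$ be the decreasing event that some spin configuration with boundary values $a$ satisfies all open bonds. The Gibbs measure is obtained by sampling $\omega$ from $\phi^a=\phi(\,\cdot\,|D^a)$ and then choosing such a spin configuration uniformly.

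\emph{Two covariance inequalities.} Random-cluster measures, also when conditioned on some bonds, are positively associated. For increasing functions $F,F'$ and an unconditioned bond $f$, conditioning on $\omega_f$ gives
\begin{align}
 \Cov(F,F')\ge\Cov(F,\omega_f)\Cov(F',\omega_f),\qquad
 \Cov(F,\omega_f)\ge c\,\mathbb E\,\nabla_fF,
 \label{eq:cov}
\end{align}
where $\nabla_fF$ is the increase of $F$ when $f$ is opened.

Suppose that $f$ and $f'$ lie on an unconditioned cycle of bounded length. Suppose also that all its sites but at most one can be cut off from the rest of the graph by closing unconditioned bonds. With probability at least $c$, the state of $f$ then decides whether the ends of $f'$ are connected without $f'$. Apply the second inequality to the conditional probability that $f'$ is open given all other bonds. This gives $\Cov(\omega_f,\omega_{f'})\ge c$, and hence $\Cov(F,\omega_f)\ge c\Cov(F,\omega_{f'})$ for every increasing $F$. These covariances are the derivatives with respect to $\ln v_f$ and $\ln v_{f'}$. Integration yields a \emph{spreading rule}: weakening $f$ by $\epsilon$ gives a stochastically smaller measure than weakening $f$ and a bounded number of such bonds $f'$ by $c\epsilon$ each.

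\emph{Strict domination.} Fix a periodic family $\mathcal T$ of triangles at mutual distances at least 3. Keep those at distance at least 2 from the boundary, and mark any set of frustrated ones. For boundary conditions $a,b$, we shall construct configurations $\omega^a,\omega^b\le\omega^+$ one bond at a time.

At a given stage, let $\mathcal C$ be the set of sites joined to the boundary by revealed open bonds of $\omega^+$. Every revealed bond will touch $\mathcal C$. Call a marked triangle \emph{fresh} if none of its bonds is revealed. The construction will ensure that a fresh triangle has at most one site in $\mathcal C$. All revealed bonds at its other two sites are then closed.

For a fresh triangle, take as a block all unrevealed bonds touching it, and let $f$ be one of its three bonds. Given everything outside the block, $\phi^a$ is the corresponding conditional measure $\psi$ of $\phi$, conditioned further on a decreasing event $D$. Open the other two bonds of the triangle and close the rest of the block. This configuration lies in $D$, and opening $f$ violates $D$ because the triangle is frustrated. Equation (\ref{eq:cov}) therefore gives, for increasing $F$,
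\begin{align}
 \psi(F)-\psi(F|D)=\frac{\Cov(F,1_{D^c})}{\psi(D)}\ge c\Cov(F,\omega_f).
\end{align}
Weakening $f$ by $\epsilon$ lowers $\psi(F)$ by at most $C\epsilon\Cov(F,\omega_f)$. Thus $\psi(\,\cdot\,|D)$ is dominated by $\psi$ with $f$ weakened by a fixed $\epsilon_1>0$. By the spreading rule, it is also dominated by $\psi$ with all three bonds weakened by a fixed $\epsilon_2>0$.

Treat the other unrevealed bonds as one-bond blocks, for which domination by $\phi$ is immediate. A monotone coupling of the block heat-bath chains then shows the following. Conditionally on the revealed bonds, $\phi^a$ and $\phi^b$ are dominated by the random-cluster measure conditioned on the revealed part of $\omega^+$, with either type of weakening on each fresh triangle.

\emph{Exploration.} At each stage let $\Phi$ be this dominating measure with all bonds of fresh triangles weakened by $\epsilon_2$. If a fresh triangle has a site in $\mathcal C$, let $f$ be one of its bonds at that site. Define $\Phi'$ by replacing the weakening of that triangle by the weakening of $f$ alone by $\epsilon_1$. The spreading rule shows that $\Phi$ dominates $\Phi'$. If there is no such triangle, let $f$ be any unrevealed bond touching $\mathcal C$, and put $\Phi'=\Phi$.

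Sample $\omega_f^a$, $\omega_f^b$ and $\omega_f^+$ with one uniform random number, using the conditional laws of $\phi^a$ and $\phi^b$ and the law $\Phi'$. The order of the configurations is preserved. At most one site joins $\mathcal C$, and a fresh triangle is treated as soon as it is reached, as required above. Conditioning $\Phi'$ on $\omega_f^+$ gives the next $\Phi$. Hence $\Phi(e\leftrightarrow\partial)$ is a supermartingale, where $e\leftrightarrow\partial$ means that an end of $e$ is connected to the boundary.

At the end, all bonds leaving $\mathcal C$ are closed in the three configurations. Outside $\mathcal C$, the configurations $\omega^a$ and $\omega^b$ have the same conditional law, with free boundary condition. It follows that
\begin{align}
 d_{e,r}(\tau)\le\Phi_0(e\leftrightarrow\partial),
 \label{eq:Phi0}
\end{align}
where in $\Phi_0$ one prescribed bond of each marked triangle is weakened by $\epsilon_2$. We have dropped the weakening of the other two bonds by monotonicity.

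\emph{Average over disorder.} For (a), mark the triangles of $\mathcal T$ whose three bonds are negative, and let $\eta_{e,r}$ be the right-hand side of Eq.~(\ref{eq:Phi0}). It is increasing in $\tau$. Given all other bonds, a triangle of $\mathcal T$ is marked with probability at least $c$. As a function of one weight $v_f$, the probability of an increasing event is an increasing ratio of affine functions with nonnegative coefficients, and so is concave. Apply Jensen's inequality to one triangle after another. The conditional average of $\eta_{e,r}$ is then bounded by the connection probability with one bond of \emph{every} triangle of $\mathcal T$ weakened by a fixed amount.

By the spreading rule, we may instead weaken all bonds farther than $C$ from the boundary by a fixed $\epsilon_3>0$. Choose $K_G\in(K_c,1)$ so that
\begin{align}
 (e^{2K_G}-1)e^{-\epsilon_3}<e^{2K_c}-1.
\end{align}
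In a homogeneous subcritical random-cluster model with wired boundary, the center of a ball is connected to its boundary with a probability exponentially small in the radius \cite{DRT}. This proves (a).

For (b), mark all frustrated triangles of $\mathcal T$. At most $j$ triangles remain unmarked, and changing one weight multiplies probabilities by at most a constant. \hfill$\square$

\section{Proof of Lemma \ref{lem:strip}}
\label{app:strip}

It suffices to bound $[g]$, where $g(X)=\langle\tau_eS_e\rangle$ for a fixed bond $e$. Put $r=\lceil C_1\ln N\rceil$, with $C_1$ large. Divide the bonds into blocks with sides between $r$ and $2r$. For a set $A$ of blocks, let $X\cap A$ be the part of $X$ in these blocks, and define
\begin{align}
 g_A(X)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}g(X\cap A').
\end{align}
Then $g=\sum_Ag_A$, and $g_A$ depends on at most $Cr^2|A|$ bonds. We claim that, for the real parameters of Lemma \ref{lem:mixing}(a),
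\begin{align}
 [\,|g_A|\,]\le e^{Cr-cr|A|}.
 \label{eq:gA}
\end{align}

Let $\tilde b$ be the $2r$-neighborhood of a block $b$. Choose $A_0\subset A$ with $|A_0|\ge c|A|-C$ such that the sets $\tilde b$, $b\in A_0$, are disjoint, are not adjacent, and avoid $e$. Put $\eta_b=\sum_{f\in b}\eta_{f,r}(\tau)$, and call $b$ good if $\eta_b\le e^{-2c_1r}$. For a small constant $c_1$, Lemma \ref{lem:mixing}(a) and Markov's inequality show that $b$ fails to be good with conditional probability at most $e^{-2c_1r}$, given the bonds outside $\tilde b$. Let $A_1$ be the set of good blocks in $A_0$.

The function $g_A$ is a signed sum of $2^{|A\setminus A_1|}$ mixed differences over $A_1$. Consider one of them. Its base configuration is $X\cap A''$ with $A''\subset A\setminus A_1$, and thermal averages below refer to this configuration. Switching on $X\cap b$ multiplies the Boltzmann weight by $\exp(2K\sum_{f\in X\cap b}S_f)$. Let $V_b$ be the conditional expectation of this factor given the spins outside $\tilde b$.

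If the bonds are switched one at a time, $\ln V_b$ becomes a sum of logarithms of conditional expectations of $e^{2KS_f}$. All intermediate bond configurations lie below $\tau$. By the monotonicity in Lemma \ref{lem:mixing}(a), the oscillation of $\ln V_b$ over boundary spins is at most $C\eta_b$. For a good block we may thus write $V_b=\gamma_b(1+Y_b)$, where $\gamma_b$ is a number and $|Y_b|\le Ce^{-2c_1r}$. Define
\begin{align}
 \hat g(u)=\frac{\langle\tau_eS_e\prod_{b\in A_1}(1+u_bY_b)\rangle}{\langle\prod_{b\in A_1}(1+u_bY_b)\rangle}.
\end{align}
By the Markov property of the spins, the values of $\hat g$ on $\{0,1\}^{A_1}$ are exactly the values of $g$ in our mixed difference.

For complex $|u_b|\le e^{c_1r}$ we have $\sum_b|u_bY_b|\le CN^2e^{-c_1r}\le1/4$, if $C_1$ is large. Hence $\hat g$ is holomorphic and bounded by 3 on this polydisc. The mixed difference is the sum of the Taylor coefficients in which every variable occurs, so it is at most $3(e^{c_1r}-1)^{-|A_1|}$. Averaging successively over the disjoint sets $\tilde b$, we find
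\begin{align}
 [\,|g_A|\,]\le3\cdot2^{|A|}\big(2e^{-c_1r}+e^{-2c_1r}\big)^{|A_0|},
\end{align}
which proves Eq.~(\ref{eq:gA}).

At distance $y$ from $\mathcal D$, Eq.~(\ref{eq:gauss}) now gives $|[g_A]|\le\exp(Cr-cr|A|+Cr^2y^2|A|)$. If $y^2r$ is at most a small constant and $C_1$ is large, then
\begin{align}
 |[g]|\le e^{Cr}\big(1+e^{-cr/2}\big)^{N^2}\le N^C.
\end{align}
\hfill$\square$

\section{Proof of Lemma \ref{lem:KW}}
\label{app:KW}

We use a norm bound on the Kac-Ward matrix, as in Ref.~\cite{Lis}. Every bond belongs to exactly one upward triangle. For such a triangle $T$, with $t=\tanh K$,
\begin{align}
 \exp\Big(K\sum_{e\in T}\tau_eS_e\Big)=\cosh^3\!K\,(1+\tau_Tt^3)\Big(1+u_T\sum_{e\in T}\tau_eS_e\Big),
 \qquad u_T=\frac{t}{1-\tau_Tt+t^2}.
\end{align}
Replace $T$ by a star, and give its leg opposite to $e$ the weight $x=\tau_e\sqrt{\tau_Tu_T}$. The product of the weights of the two legs ending on a bond $e'$ is $u_T\tau_{e'}$. Apart from $2^{N^2}$ and the displayed prefactors, $Z_X$ is therefore the generating function $W_X$ of even subgraphs of a honeycomb torus with edge weights $x$.

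The Kac-Ward formula on the torus \cite{Cimasoni} reads
\begin{align}
 W_X=\frac12\sum_{i=1}^4\varepsilon_i\sqrt{\det(1-\mathsf T_i)} .
\end{align}
Three of the signs $\varepsilon_i$ are positive and one is negative, and each root is a polynomial in the weights with constant term 1. The matrix $\mathsf T_i$ is indexed by oriented edges. Its entry for a non-backtracking step with turning angle $\vartheta$ is $xe^{i\vartheta/2}$. The four matrices differ by signs along two non-contractible seams.

At a vertex, the phases form a Hermitian $3\times3$ circulant with zero diagonal and entries $e^{\pm i\pi/6}$. Its eigenvalues are $0$ and $\pm\sqrt3$. Thus $\|\mathsf T_i\|^2\le3\max_T|u_T|$. Suppose that $\|\mathsf T_i\|\le\rho<1$. Each root then equals $\exp(-\frac12\sum_m\mathrm{Tr}\,\mathsf T_i^m/m)$. The traces agree for $m<N$, so the four roots agree up to factors $1+O(N^2\rho^N)$. Hence $W_X$ equals any one of them up to a factor $1+o(1)$, and is not zero.

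For $K<K_c$ we have $t<2-\sqrt3$, and so $u_T<1/3$ for both signs of $\tau_T$. This proves (a). For $\tau_T=-1$ we have $u_T<1/3$ at every finite $K>0$. In a neighborhood of $[K_c,K_G]$ it follows that $Z_\emptyset\neq0$ and that the matrices $(1-\mathsf T_i)^{-1}$ of the antiferromagnet are uniformly bounded. Passing to $X$ changes $\mathsf T_i$ by a matrix of bounded norm and of rank at most $6|X|$. Each determinant, and the prefactor, is multiplied by at most $e^{C|X|}$ in modulus. This proves (b). \hfill$\square$

\section{Proof of Lemma \ref{lem:zero}}
\label{app:zero}

\emph{The dual ferromagnet.} Place spins $\mu_T$ on the triangles, with ferromagnetic coupling given by $\tanh K^*=e^{-2K}$. Write $\langle\cdots\rangle_*$ for their average and $\mu_F=\prod_{T\in F}\mu_T$. The unsatisfied bonds of the spin glass form a dual edge set whose odd vertices are the frustrated triangles $F$. Hence the sum of $Z$ over the four periodic and antiperiodic boundary conditions is proportional to $\langle\mu_F\rangle_*$, with a factor independent of $F$.

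Below, $K$ lies in a compact subinterval of $(K_c,K_G)$, so the dual model is in its high-temperature phase. Thus $\langle\mu_x\mu_y\rangle_*\le Ce^{-c|x-y|}$. For upward triangles with $|x-y|\le L$, this correlation differs from its infinite-volume value $g_*(x-y)$ by at most $Ce^{-cN}$ \cite{DRT}. Summation over the spins on downward triangles shows that $g_*$ is the correlation function of an isotropic nearest-neighbor ferromagnet on the triangular lattice.

Let $\sigma(x)=-\lim_m m^{-1}\ln g_*(mx)$. This is a norm with the symmetries of the lattice, and $g_*(x)\le e^{-\sigma(x)}$ by Griffiths' inequality. It is the surface tension of the triangular ferromagnet, which is known exactly \cite{Zia}. For the perpendicular vectors $v_1=e_1$ and $v_2=2e_2-e_1$, with $V=e^{4K}-1$, the values $\sigma_i=\sigma(v_i)$ are given by
\begin{align}
 \cosh\sigma_1+2\cosh\frac{\sigma_1}2=1+\frac V2+\frac2V,\qquad \sigma_2=2\ln\frac V2 .
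\end{align}
The ratio $\sigma_1/\sigma_2$ is analytic for $K>K_c$. It tends to $1/\sqrt3$ at $K_c$ and to $1/2$ at infinity. We can therefore choose $K_0$ in the given interval so that its derivative at $K_0$ is not zero.

We shall use the bound
\begin{align}
 g_*(Rv_i)\ge cR^{-2}e^{-R\sigma_i}\qquad(R=1,2,\dots).
 \label{eq:lower}
\end{align}
To prove it, let $b_j$ be the sum of $g_*(y)$ over the lattice line $y\cdot v_i=j|v_i|^2/2$. Griffiths' inequality shows that $b_j$ and $b_{j+1}$ are comparable. Simon's inequality \cite{Simon} states that $g_*(x)\le\sum_yg_*(y)g_*(x-y)$ when $y$ runs over a set separating $0$ from $x$. Applied to two consecutive lines, it gives $b_{j+j'}\le Cb_jb_{j'}$. Since $b_{2j}\ge g_*(jv_i)$, Fekete's lemma implies $b_R\ge ce^{-R\sigma_i/2}$. Points with $|y|>CR$ contribute less than half of this sum. Some $y$ on the line thus has $g_*(y)\ge cR^{-1}e^{-R\sigma_i/2}$. The vector $Rv_i-y$ is a mirror image of $y$, so $g_*(Rv_i)\ge g_*(y)^2$. This is Eq.~(\ref{eq:lower}).

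\emph{Two patterns.} Let $\mathcal R$ be the rhombus of $(2L+1)^2$ unit cells centered at the origin. Let $X_0$ contain the bond shared by the two triangles of each cell. Then $U(X_0)=\mathcal R$ and $k(X_0)=8$.

Fix a small $\epsilon>0$, put $R_1=\lfloor\epsilon L\rfloor$, and choose an integer $R_2$ with $R_2\sigma_2(K_0)=R_1\sigma_1(K_0)+O(1)$. Let $A$ consist of the upward triangles at $0$, $R_1v_1$, $R_2v_2$ and $R_1v_1+R_2v_2$. Flipping the bonds across two dual paths turns $X_0$ into a set $X_1$ with $U(X_1)=\mathcal R\setminus A$ and $k(X_1)=24$. Both sets have at most $5L^2$ bonds.

Let $F$ be the set of triangles outside $\mathcal R$. By Lemma \ref{lem:mixing}(b), a change of sign along a distant seam changes $Z_{X_1}/Z_{X_0}$ only by a factor $1+o(1)$. Therefore
\begin{align}
 \frac{\zeta_{X_1}}{\zeta_{X_0}}=(1+o(1))\frac{\langle\mu_A\mu_F\rangle_*}{\langle\mu_F\rangle_*}.
 \label{eq:ratio}
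\end{align}

\emph{Influence of the exterior.} Let $Y\subset F$ consist of two or four triangles, and let $\rho\ge cL$ be their largest distance from the origin. We claim that
\begin{align}
 \langle\mu_{F\setminus Y}\rangle_*\le e^{C\sqrt\rho}\,\langle\mu_F\rangle_* .
 \label{eq:holes}
\end{align}
In the spin glass, the elements of $Y$ are unfrustrated holes in the antiferromagnet. Flipping a bond moves a hole by one step and changes $\ln Z$ by at most $2K$. Put $\ell=\sqrt\rho$. With $O(\ell)$ steps we separate the holes from each other and from $\mathcal R$ by $10\ell$.

Consider a step for which the ball of radius $\ell$ about the flipped bond contains no other unfrustrated triangle. All such balls are related by lattice symmetries and gauge transformations. By Lemma \ref{lem:mixing}(b), the step changes $\ln Z$ by $\gamma+O(e^{-c\ell})$, with the same $\gamma$ for all these steps. The reverse step is of the same kind, so $\gamma=O(e^{-c\ell})$. With $O(\rho)$ such steps we bring the holes together in pairs to distance $O(\ell)$, and with $O(\ell)$ further steps we annihilate them. The total change of $\ln Z$ is $O(\sqrt\rho)$. Summation over the four boundary conditions proves Eq.~(\ref{eq:holes}).

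Newman's inequality \cite{Newman1975} for a ferromagnet in zero field is $\langle\mu_x\mu_J\rangle_*\le\sum_{y\in J}\langle\mu_x\mu_y\rangle_*\langle\mu_{J\setminus y}\rangle_*$. Apply it successively to the points of $A$ in Eq.~(\ref{eq:ratio}). If $\epsilon$ is small, Eq.~(\ref{eq:holes}) shows that the terms in which some point of $A$ is paired with a point of $F$ contribute at most
\begin{align}
 C\sum_Ye^{C\sqrt\rho}\prod_{y\in Y}e^{-c|y|}\le e^{-c'L},
\end{align}
with $c'$ independent of $\epsilon$. The remaining terms are the three pairings within $A$. By convexity and reflection symmetry, $\sigma(R_1v_1\pm R_2v_2)\ge R_1\sigma_1$, which bounds the diagonal pairing.

Conversely, Griffiths' inequality bounds the dual ratio in Eq.~(\ref{eq:ratio}) from below by each single pairing. With Eq.~(\ref{eq:lower}) and $\epsilon$ small enough, we obtain, uniformly for real $K$ near $K_0$,
\begin{align}
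 u(K):=\ln\frac{\zeta_{X_1}}{\zeta_{X_0}}+2R_1\sigma_1=2\max(R_1\sigma_1-R_2\sigma_2,\,0)+O(\ln L).
 \label{eq:kink}
\end{align}
Thus $u=O(\ln L)$ on one side of $K_0$, and $u\ge cL|K-K_0|-C\ln L$ on the other.

\emph{Existence of a zero.} Suppose that neither $\zeta_{X_0}$ nor $\zeta_{X_1}$ vanishes in $|K-K_0|<L^{-1/2}$. Then $u$ is holomorphic there. Lemma \ref{lem:KW}(b) and the Borel-Carath\'eodory inequality give $|u|\le CL^2$ on the disc of half this radius. Slit that disc along the real radius on which $u=O(\ln L)$. Seen from the point at distance $aL^{-1/2}$ on the opposite radius, the outer circle has harmonic measure $O(\sqrt a)$. The two-constants theorem gives $|u|\le CL^{C\sqrt a}\ln L$ at this point, whereas Eq.~(\ref{eq:kink}) gives $u\ge caL^{1/2}-C\ln L$. These bounds are incompatible for a small fixed $a$ and large $L$. \hfill$\square$

\section{Proof of Theorem \ref{thm:regular}}
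\label{app:regular}

Take $\kappa$ from Lemma \ref{lem:disorder} and $K_G$ from Lemma \ref{lem:mixing}.

(i) By Lemma \ref{lem:mixing}(a), $[\langle\tau_eS_e\rangle]$ changes by at most $Ce^{-cN}$ if the thermal average is computed in the ball of radius $N/5$ with plus boundary condition. The last assertion of Lemma \ref{lem:disorder} then gives $|E_{N+1}-E_N|\le Ce^{-cN}$. Derivatives of $E_N$ of order $m$ are at most $C_mN^{2m}$. Interpolation between the orders $0$ and $2m$ shows that all derivatives of $E_{N+1}-E_N$ are exponentially small on compact subsets of the interior. Hence $E$ is infinitely differentiable.

The expectation of a spin changes sign when all boundary spins are reversed. Thus $|\langle S_iS_j\rangle|\le\eta_{e,r}$ for a bond $e$ at $i$ and $r=c|i-j|$, which gives the decay of correlations.

(ii) By Lemma \ref{lem:KW}(a), the functions $N^{-2}\ln Z_X$ are holomorphic in a common disc about $K_0<K_c$. Their real parts are uniformly bounded above, and their values at $K_0$ are bounded. Their derivatives are therefore uniformly bounded in a smaller disc, and so is $E_N$. Vitali's theorem applies.

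(iii) For $K=K_1$, the gauge identity of Ref.~\cite{Nishimori2022} gives $E_N=-N^{-2}\sum_e[\tau_e]$. Its derivation uses only the gauge invariance of the $K_2$ and $K_4$ terms. By the expansion in Appendix \ref{app:disorder}, $[\tau_e]$ is holomorphic and converges locally uniformly near the positive $p$ axis. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Griffiths} R. B. Griffiths, Phys. Rev. Lett. \textbf{23}, 17 (1969).
\bibitem{Suto} A. S\"ut\H{o}, J. Phys. A \textbf{15}, L749 (1982).
\bibitem{RSP} M. Randeria, J. P. Sethna, and R. G. Palmer, Phys. Rev. Lett. \textbf{54}, 1321 (1985).
\bibitem{MNH} Y. Matsuda, H. Nishimori, and K. Hukushima, Distribution of Lee-Yang zeros and Griffiths singularities in the $\pm J$ model of spin glasses, arXiv:0712.4063.
\bibitem{McCoyWu} B. M. McCoy and T. T. Wu, Phys. Rev. \textbf{176}, 631 (1968).
\bibitem{ShankarMurthy} R. Shankar and G. Murthy, Phys. Rev. B \textbf{36}, 536 (1987).
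\bibitem{FI} J. Fr\"ohlich and J. Z. Imbrie, Commun. Math. Phys. \textbf{96}, 145 (1984).
\bibitem{DKP} H. von Dreifus, A. Klein, and J. F. Perez, Commun. Math. Phys. \textbf{170}, 21 (1995).
\bibitem{Nishimori1981} H. Nishimori, Prog. Theor. Phys. \textbf{66}, 1169 (1981).
\bibitem{Nishimori2022} H. Nishimori, Analyticity of the energy in an Ising spin glass with correlated disorder, J. Phys. A \textbf{55}, 045001 (2022).
\bibitem{Nishimori2026} H. Nishimori, Exact mapping of a spin glass with correlated disorder to the pure Ising model, arXiv:2602.22657.
\bibitem{Wannier} G. H. Wannier, Phys. Rev. \textbf{79}, 357 (1950); R. M. F. Houtappel, Physica \textbf{16}, 425 (1950).
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane} (Cambridge University Press, 1995).
\bibitem{PerezMarco} R. P\'erez-Marco, Convergence or generic divergence of the Birkhoff normal form, Ann. Math. \textbf{157}, 557 (2003).
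\bibitem{Turan} P. Tur\'an, \emph{On a New Method of Analysis and Its Applications} (Wiley, 1984).
\bibitem{KP} R. Koteck\'y and D. Preiss, Commun. Math. Phys. \textbf{103}, 491 (1986).
\bibitem{Newman1994} C. M. Newman, Disordered Ising systems and random cluster representations, in \emph{Probability and Phase Transition}, edited by G. Grimmett (Kluwer, 1994).
\bibitem{BGK} C. E. Bezuidenhout, G. R. Grimmett, and H. Kesten, Commun. Math. Phys. \textbf{158}, 1 (1993).
\bibitem{ACCN} M. Aizenman, J. T. Chayes, L. Chayes, and C. M. Newman, J. Phys. A \textbf{20}, L313 (1987).
\bibitem{Grimmett} G. Grimmett, \emph{The Random-Cluster Model} (Springer, 2006).
\bibitem{DRT} H. Duminil-Copin, A. Raoufi, and V. Tassion, Ann. Math. \textbf{189}, 75 (2019).
\bibitem{Lis} M. Lis, Phase transition free regions in the Ising model via the Kac-Ward operator, Commun. Math. Phys. \textbf{331}, 1071 (2014).
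\bibitem{Cimasoni} D. Cimasoni, A generalized Kac-Ward formula, J. Stat. Mech. P07023 (2010).
\bibitem{Zia} R. K. P. Zia, Exact equilibrium shapes of Ising crystals on triangular/honeycomb lattices, J. Stat. Phys. \textbf{45}, 801 (1986).
\bibitem{Simon} B. Simon, Commun. Math. Phys. \textbf{77}, 111 (1980).
\bibitem{Newman1975} C. M. Newman, Gaussian correlation inequalities for ferromagnets, Z. Wahrsch. verw. Gebiete \textbf{33}, 75 (1975).
\end{thebibliography}

\end{document}
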